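# Exact Agglomerative Clustering of Random Points on the Line Takes Logarithmically Many Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Reciprocal Agglomerative Clustering (RAC) computes the exact hierarchy of Hierarchical Agglomerative Clustering (HAC) by merging all reciprocal nearest neighbors in parallel. It can need linearly many rounds even on the line, and its published average-case guarantees concern single linkage. We determine its round complexity on random one-dimensional data for complete, average and Ward's linkage. For $n$ independent samples from any positive Lipschitz density on a compact interval, RAC takes $\Theta(\log n)$ rounds with high probability and does $O(n)$ expected work after sorting. The main step is a locality theorem: at every scale, a cluster is typically determined by the data within a constant number of cluster widths, whatever lies beyond. It also follows that inserting or deleting any one point changes only $O(\log n)$ clusters of the hierarchy.

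## 1 Introduction

Sumengen et al. (2021) scaled exact HAC to a billion points with RAC, building on the reciprocal nearest neighbor method (de Rham, 1980; Murtagh, 1983). With complete linkage they report 112, 124, 170 and 182 rounds on data sets of 200 thousand, 1 million, 88 million and 1 billion points. All four counts are close to $9\ln n$.

Their theory covers stable cluster trees and two random models under single linkage, the first being independent uniform points on an interval. They also give points on the line for which the tree has logarithmic height but RAC needs $\Omega(n)$ rounds. Dhulipala et al. (2023) later remarked that RAC is not known to admit non-trivial round bounds.

Single linkage is special because the dissimilarity across a gap never changes. Under the other linkages it depends on the whole history of merges. The first merges resemble a random greedy matching, whose depth is well understood (Blelloch et al., 2012; Fischer and Noever, 2018). After that, the process runs deterministically through about $\log n$ further scales. A priori it could organize random data into the regular configurations on which RAC is slow. We prove that on the line it does not.

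Other work has avoided this question. Exact average linkage on graphs is P-complete, while an approximate version has polylogarithmic depth (Dhulipala et al., 2022). Bateni et al. (2024) give a different parallel algorithm for average linkage on path graphs. Bateni et al. (2025) bound tree heights and parallelize approximate Ward's linkage in low dimension. Khaniha and Baccelli (2025) show that another nearest neighbor hierarchy on a Poisson process has finite clusters at each level. Solvable coalescence models on the line rely on neighboring lengths staying independent (Faggionato et al., 2012), which fails here. To our knowledge, no earlier work bounds the rounds of RAC on random point sets for any of our three linkages.

Our notion of locality is a form of stabilization (Penrose and Yukich, 2001). We establish it by block renormalization, a standard method that Balister et al. (2016) applied to another coalescence process. The new ingredient is suggested by the slow example of Sumengen et al. Influence travels far only along monotone stretches of dissimilarities. Such a stretch cannot reverse its direction at later scales, so it blocks influence coming the other way. By symmetry, both directions are blocked often.

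Section 2 describes HAC on the line, and Section 3 states the main theorem. Section 4 proves it, with two probabilistic estimates deferred to the supplementary material.

## 2 Hierarchical Agglomerative Clustering

Let $x_1<\dots<x_n$. *Gap* $k$ lies between $x_k$ and $x_{k+1}$ and has *spacing* $\xi_k=x_{k+1}-x_k$. An *interval* $I$ is a set of consecutive gaps, $|I|$ is their number, and $\xi(I)$ is the sum of their spacings. We omit the rounding of lengths to integers.

A *state* is a set of gaps, called *cuts*, that divides the points into clusters. We add permanent cuts $0$ and $n$. Three consecutive cuts $u<v<w$ bound two clusters, of sizes $a=v-u$ and $b=w-v$. Their centroids are at distance
$$D(u,v,w)=\sum_{u<k<w}h(k)\,\xi_k ,$$
where $h$ is piecewise linear with $h(u)=h(w)=0$ and $h(v)=1$. We call $(u,v,w)$ the *triple* of $v$. Its *value* $V(u,v,w)$, given in Table 1, is an increasing function of the usual dissimilarity. Permanent cuts have value $\infty$.

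**Table 1: Linkage functions**

| Linkage | Value $V$ | Approximation $f(a,b)$ for unit spacings |
|---|---|---|
| Complete | $\sum_{u<k<w}\xi_k$ | $a+b$ |
| Average | $2D$ | $a+b$ |
| Ward | $\big(4abD^2/(a+b)\big)^{1/3}$ | $\big(ab(a+b)\big)^{1/3}$ |

All inputs are assumed generic, meaning that triples with different $(u,w)$ have different values. Our random inputs are almost surely generic.

HAC repeatedly removes the cut of least value, because the closest pair of clusters is always adjacent. This is clear for complete and average linkage. For Ward's cost $abD^2/(a+b)$ it follows from
$$\sum_{i<p}\sqrt{1/a_i+1/a_{i+1}}>\sqrt{1/a_1+1/a_p}\qquad(p\ge3).$$

A *local minimum* is a cut whose value is below those of both neighboring cuts. We use four basic properties.

**(P1)** $V(u,v,w)$ increases when $u$ decreases or $w$ increases.

**(P2)** Every maximal sequence of removals of local minima removes each gap $k$ with the same triple, and hence with the same value $\tau(k)$. Indeed, local minima are never neighbors. By (P1), each keeps its triple and remains a local minimum until it is removed. So removals commute, and the claim follows by induction on the number of cuts.

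HAC removes gaps in increasing order of $\tau$. Its state at *time* $t$ is $S_t=\{k:\tau(k)>t\}$, and all values in $S_t$ exceed $t$.

**(P3)** Between two cuts of $S_t$, the process up to time $t$ is HAC run on the points between them alone.

**(P4)** $|S_t\cap I|\le 2+4(|I|+\xi(I))/t$. To see this, sum $t<V(u,v,w)\le2\big(w-u+\sum_{u<k<w}\xi_k\big)$ over the triples in $I$.

## 3 Reciprocal Agglomerative Clustering

On the line, a round of RAC removes all local minima. For complete and average linkage these are exactly the reciprocal nearest neighbor pairs. For Ward's linkage a small distant cluster can be a nearest neighbor, and we run RAC with the two adjacent clusters as each cluster's neighbor list. By (P2), the output is the exact HAC hierarchy in all three cases.

Let $X_r$ be the number of clusters after $r$ rounds.

**Theorem 1.** *Draw $n\ge2$ points independently from a density on $[0,1]$ that is Lipschitz and bounded away from zero. Use complete, average or Ward's linkage. For every $c>0$ there is a constant $C$, independent of $n$, such that:*

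1. *With probability at least $1-n^{-c}$, RAC takes between $\log_2n$ and $C\log n$ rounds.*
2. *$\mathbb E X_r\le C(ne^{-r/C}+\log n)$ for all $r$, and the expected work after sorting is at most $Cn$.*
3. *With probability at least $1-n^{-c}$, every insertion or deletion of one point changes at most $C\log n$ clusters of the hierarchy.*

The lower bound holds because a round at most halves the number of clusters. In the slow example of Sumengen et al., by contrast, there are $\Omega(n)$ rounds, and deleting the first point changes $\Omega(n)$ clusters.

## 4 Theoretical Results

We begin with uniform data. From now on, random spacings $\xi_k$ are independent exponential variables of mean one.

An *extension* of an interval $I$ is any finite input that has the given spacings on $I$ and arbitrary points on either side. A gap of $I$ is *$t$-forced* by $I$ if it belongs to $S_t$ in every extension. This depends only on the spacings of $I$. By (P3), all extensions of an interval agree up to time $t$ between two of its $t$-forced gaps.

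Let $R(t)$ be the least length at which an interval has a $t$-forced gap with probability at least $0.9$. It is nondecreasing in $t$. It is finite, because a large enough spacing forces its own gap.

**Theorem 2 (Locality).** *$R(t)=O(t)$ for $t\ge1$. Hence an interval of $O(mt)$ gaps has a $t$-forced gap with probability at least $1-10^{-m}$.*

Sections 4.1 and 4.2 prove Theorem 2. Section 4.3 passes to non-uniform densities, and Sections 4.4 and 4.5 prove Theorem 1.

### 4.1 A single scale

The *discrepancy* of $I$ is the maximum of $\big|\xi(I')-|I'|\big|$ over its subintervals $I'$. By Kolmogorov's inequality, an interval of at most $t^{1.1}$ gaps has discrepancy at most $t^{0.6}$ with probability $1-o(1)$.

A gap is *$s$-regular* if its neighborhood of radius $300s$ lies in the input and has discrepancy at most $\delta_0s$. Here $\delta_0$ is a small absolute constant, and $s$ exceeds a large absolute constant.

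**Lemma 3.** *There are absolute constants $\kappa,\eta\in(0,1)$ such that the following hold around an $s$-regular gap $g$.*

*(a) Any $30s$ consecutive gaps of its neighborhood include a cut of $S_s$.*

*(b) Each cut of $S_s$ within $200s$ of $g$ has value at most $63s$, and its two clusters have sizes in $[\kappa s,31s]$.*

*(c) Each cut within $100s$ of $g$ is* stiff: *removing either of its neighbors multiplies its value by more than $1+\eta$.*

*Proof.* The function $h$ is an average of indicators of intervals, so $|D-(a+b)/2|\le\delta_0s$ in the neighborhood. For complete and average linkage we have $|V-(a+b)|\le s/100$ there.

(a) Suppose that $30s$ consecutive gaps are removed by time $s$. Let $v$ be the last one removed among the middle $20s$. Its triple $(u,v,w)$ spans these $20s$ gaps. For complete and average linkage, (P1) gives $\tau(v)>s$, a contradiction.

For Ward's linkage, two clusters of sizes at least $2s$ have value above $s$. By symmetry we may therefore assume $b=w-v<2s$ and $v-u\ge10s$. The gap $w$ is removed later, by time $s$, so its right neighbor $z$ at that moment has $z-w<2s$. Since $v$ was a local minimum, $V(u,v,w)<V(v,w,z)$. But $V(u,v,w)^3\ge4(b/2)(4s)^2$, while $V(v,w,z)^3\le4b(2.1s)^2$.

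(b) The upper bounds follow from (a). For Ward's linkage, $s^3<4a(32s)^2$ gives the lower bound.

For the other linkages, suppose a cluster with right cut $v$ has size below $s/20$. Let $w(\sigma)$ be the right neighbor of $v$ at time $\sigma\le s$. The value of $v$ exceeds $\sigma$, and the cluster to its right was formed by time $\sigma$. Hence
$$\sigma-0.06s<w(\sigma)-v\le\sigma+0.01s .$$
So $w(0.6s)$, $w(0.8s)$ and $w(s)$ are distinct cuts of $S_{0.6s}$ within a span of $0.47s$. The middle one then has value below $0.6s$, which is impossible.

(c) For sizes in this range, adding $\kappa s$ to one size multiplies $f$ by at least some constant $1+2\eta$. The ratio $V/f$ is arbitrarily close to $1$ when $\delta_0$ is small and $s$ is large. ∎

A cut is a *descent* if its value is below that of its left neighbor, and an *ascent* if its value is below that of its right neighbor. A descent stops influence from the left for one time step.

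**Lemma 4.** *Let two inputs share the spacings of an interval containing two $s$-regular gaps $c<d$ and their neighborhoods. Suppose that in $S_s$, $c$ is a descent, $d$ is an ascent, and at least two cuts lie between them. If the two states $S_s$ agree from the second cut before $c$ to the second cut after $d$, then the states $S_{(1+\eta)s}$ agree on $[c,d]$.*

*Proof.* Otherwise let $\sigma\le(1+\eta)s$ be the first time at which one input removes some $k\in[c,d]$ and the other does not. It suffices to show that $k$ has the same triple in both inputs just before $\sigma$, since both then remove it at time $\sigma$.

This is clear unless $k$ is the first or last remaining cut in $[c,d]$. Say it is the first, and let $c^-,c^+$ be the neighbors of $c$ in $S_s$. By stiffness, $c$ can be removed by time $(1+\eta)s$ only with the triple $(c^-,c,c^+)$, and in that case $c^+$ survives. Hence $k=c$, with this triple. In the other input $c^+$ is still present by the choice of $\sigma$. So is $c^-$, whose value in $S_s$ exceeds that of $c$. ∎

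### 4.2 Locality at all scales

Fix an integer $N$ with $K=(1+\eta)^N\ge252N$. Put $\Lambda=31K$ and $s_j=(1+\eta)^jt$.

A *run* across an interval $H$ is a subset of $H$ with three properties:

- It meets every $\Lambda t$ consecutive gaps of $H$.
- Its consecutive elements are between $\kappa t$ and $\Lambda t$ apart.
- The values of its consecutive triples are monotone.

A *double run* is a pair of runs $F\supseteq G$, one increasing and the other decreasing. We call $H$ *clean* if no extension of $H$ has a double run across $H$ contained in $S_t$.

If $V$ were exactly $f$, long double runs would not exist. The next lemma shows that the fluctuations of $V$ around $f$ rarely create them.

**Lemma 5.** *For every $\varepsilon>0$ there is $\ell\ge300K$ such that, for large $t$, $H$ is clean with probability at least $1-\varepsilon$ in each of these cases:*

1. *average or Ward's linkage, with $|H|=\ell t$;*
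2. *complete linkage, with $|H|=t^{1.01}$;*
3. *complete linkage, with $|H|=\ell t$, provided that $R(t)=O(t^{1.01})$.*

*[Proof in the supplementary material.]*

Take $\varepsilon=1/(40N)$ and the length $|H|$ from the applicable case. Let $Z$ consist of $2N+3$ intervals of that length, in the order
$$\text{pad},\ H_0,\dots,H_{N-1},\ \text{pad},\ H'_{N-1},\dots,H'_0,\ \text{pad}.$$
Let $Z^\circ$ be $Z$ without its outer pads. Let $U$ be $Z$ with $R(t)$ further gaps on each side.

Call $U$ a *left shield* if $Z$ has discrepancy at most $t^{0.6}$ and $S_{s_j}\cap Z^\circ$ is not an increasing run, for every extension of $U$ and every $j<N$. Define a *right shield* in the same way with decreasing runs.

**Lemma 6.** *For large $t$, $U$ is a left shield with probability at least $1/3$, and likewise a right shield.*

*Proof.* With probability at least $0.7$, both added intervals have $t$-forced gaps, $Z$ has discrepancy at most $t^{0.6}$, and all $H_j$ and $H'_j$ are clean. We show that $U$ is then a shield of at least one kind. Reflection symmetry completes the proof.

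Suppose that extension $Y$ is increasing on $Z^\circ$ at time $s_i$, and extension $Y'$ is decreasing there at time $s_{i'}$. We claim that for $j\le\min(i,i')$ the two agree at time $s_j$ from $H_j$ to $H'_j$. For $j=0$ this follows from the forced gaps.

Assume the claim for $j$. The common cuts in $H_j$ are not an increasing run. Otherwise, by Lemma 3, they would form a double run with the cuts of $Y'$ at time $s_{i'}$. Similarly, the common cuts in $H'_j$ are not a decreasing run. So $H_j$ contains a descent and $H_j'$ contains an ascent, and Lemma 4 gives the claim for $j+1$.

At $j=\min(i,i')$, this descent or ascent contradicts the choice of $Y$ or $Y'$. ∎

*Proof of Theorem 2.* Take $60N+3$ consecutive intervals of length $|U|$. For large $t$, the following all hold with probability at least $0.9$.

- The first and last intervals have $t$-forced gaps. Each fails with probability at most $0.01$.
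- The $30N$ intervals after the first include $N$ left shields, and the $30N$ before the last include $N$ right shields. Each fails with probability at most $e^{-4N}$, by Chernoff's bound.
- The middle interval contains a $Kt$-regular gap with its neighborhood.

All extensions then agree at time $s_0$ between the two forced gaps. Number the shields on each side $0,\dots,N-1$ from the outside in. If all extensions agree at time $s_j$ from left shield $j$ to right shield $j$, then by Lemma 4 they agree at time $s_{j+1}$ between these shields.

So all extensions agree on the middle interval at time $Kt$. By Lemma 3 they have a cut there, and this cut is $Kt$-forced. Therefore
$$R(Kt)\le63N\big(2R(t)+|Z|\big)\le\tfrac K2R(t)+O(|H|).$$
For average and Ward's linkage, iterating gives $R(t)=O(t)$. For complete linkage, case 2 of Lemma 5 gives $R(t)=O(t^{1.01})$, and case 3 then gives $R(t)=O(t)$. ∎

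To count rounds, we convert forced gaps into local minima. A *barrier* at time $s$ is a local minimum of $S_s$ whose removal raises the values of both neighbors above $(1+\eta)s$. These neighbors therefore belong to $S_{(1+\eta)s}$. A barrier *lies in* $I$ if $I$ contains it and two cuts on each side of it.

**Lemma 7.** *There is an absolute constant $\nu$ with the following property. Let $I$ have discrepancy at most $\delta_0s$ and consist of $\nu$ subintervals, each of length at least $300s$ and each with a $63s$-forced gap. Then in every extension, a barrier at time $s$ lies in $I$.*

*Proof.* By stiffness, it suffices to find a local minimum outside the two end subintervals. If there is none, the values there first increase and then decrease, and they lie in $(s,63s]$. They thus split into boundedly many monotone stretches, each varying by a factor of at most $1+\eta$. For large $\nu$, one stretch $c_1<\dots<c_p$ spans three whole subintervals. Assume it is increasing, and let $c_0$ and $c_{p+1}$ be the adjacent cuts.

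Run HAC on the points between $c_0$ and $c_{p+1}$. By (P3), its cuts at time $s$ are the $c_i$, and $c_1$ is a local minimum. After $c_1$ is removed, stiffness makes $c_3$ a local minimum, and so on. By (P2), $\tau(c_i)\le63s$ for all odd $i\le p$. On the points between $c_1$ and $c_{p+1}$, the same holds for all even $i\le p$.

Both inputs extend the middle one of the three subintervals. It therefore has no $63s$-forced gap, a contradiction. ∎

### 4.3 Non-uniform densities

Let $\Phi$ be the quantile function of the density, and let $\Sigma=\xi_0+\dots+\xi_n$. Up to scale, the sorted sample is distributed as
$$x_k=\Sigma\,\Phi\big((\xi_0+\dots+\xi_{k-1})/\Sigma\big).$$
The event $\mathcal E=\{n/2\le\Sigma\le2n\}$ has probability $1-e^{-\Omega(n)}$. Since $\log\Phi'$ is bounded and Lipschitz, on $\mathcal E$ the spacings are $\theta_k\xi_k$, where
$$1/\Gamma\le\theta_k\le\Gamma,\qquad|\log\theta_k-\log\theta_l|\le\Gamma\,\xi([k,l])/n\quad(k\le l).\tag{1}$$
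Here $\Gamma$ depends only on the density.

A *distortion* of $I$ is any choice of spacings $\theta_k\xi_k$ on $I$ that satisfies the second condition in (1) and has $\theta=1$ at the first gap. A *near tie* is a set of four consecutive cuts $u<v<w<z$ of some $S_s$ with
$$\left|\log\frac{V(u,v,w)}{V(v,w,z)}\right|\le\frac\Gamma n\sum_{u<k<z}\xi_k .$$
A distortion can reverse the order of two neighboring values only at a near tie.

**Lemma 8.** *Let $|I|=L\le n/\log n$. Run HAC on the exponential spacings of $I$ and of $1000L$ further gaps on each side. The probability that $\xi(I)\le2L$ and $I$ contains a near tie is $O(L\log L/n)$.*

*[Proof in the supplementary material.]*

**Lemma 9.** *For every $\varepsilon>0$ there are constants $B,T$ such that the following holds for $T\le t\le n/(T\log n)$. With probability at least $1-\varepsilon$, an interval $I$ of $Bt$ gaps has a gap that is $t$-forced by every distortion of $I$.*

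*Proof.* Call the process in Lemma 8 the reference process. Put $\sigma_0=0$ and $\sigma_j=\sigma_1(1+\eta)^{j-1}$, with $\sigma_1$ a large constant. Choose $J$ with $2t\le\sigma_J<4t$.

Starting at the left end of $I$, place consecutive windows $W_0,\dots,W_{J-1}$ of lengths $B'(J-j)(1+\eta)^j$. Place their mirror images $W'_j$ at the right end. In $W_0$ we want a gap $e_0$ whose initial value exceeds $2\sigma_1$. In each other $W_j$ we want a barrier $e_j$ at time $\sigma_j$. We want corresponding gaps $e_j'$ in the $W_j'$.

By Theorem 2 and Lemma 7, the spacings of an interval of length $O(\sigma_j)$ guarantee a barrier with probability at least $1/2$. So window $j$ fails with probability $e^{-\Omega(B'(J-j))}$.

Choose $B'$ large, then $B$ so that the windows avoid the middle half of $I$, and then $T$ large. With probability at least $1-\varepsilon$, all windows succeed, $I$ has discrepancy at most $t^{0.6}$, and $I$ contains no near tie. All multipliers of a distortion then lie in $[3/4,5/4]$.

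Let $Y$ extend a distortion of $I$. For $j=0,\dots,J-1$ in turn, perform in $Y$ the removals that the reference process makes in $[e_j,e'_j]$ during $(\sigma_j,\sigma_{j+1}]$, in the same order. We check that each removes a local minimum of $Y$.

For $j=0$, the values of $e_0$ and $e_0'$ exceed those of all removed cuts. Every other comparison occurs in the reference process and is preserved.

For $j\ge1$, the two states agree from $W_j$ to $W'_j$ at the start of the stage. So $e_j$ and $e_j'$ are local minima of $Y$, and they remain so until removed. Their neighbors survive the stage in the reference process. Every other removal therefore involves the same comparisons in both processes, and these are preserved.

Thus $Y$ reaches a state equal to $S_{\sigma_J}$ on the middle half of $I$. A cut near the center has reference value above $2t$, hence value above $t$ in $Y$. By (P1) and (P2), it has $\tau>t$ in $Y$. ∎

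### 4.4 Speedup guarantees

We now work with the actual sample, on the event $\mathcal E$. Put $t_0=0$ and $t_j=t_1(1+\eta)^{j-1}$, with $t_1$ a large constant. At time $t_0$, a barrier means a gap whose initial value exceeds $t_1$.

**Lemma 10.** *Let barriers $e<e'$ at time $t_j$ lie in $Q$; a permanent cut at an end of $Q$ may replace either one. Suppose RAC has removed every gap of $Q$ with $\tau\le t_j$. Then within $1+|S_{t_j}\cap Q|$ further rounds it removes every gap between $e$ and $e'$ with $\tau\le t_{j+1}$.*

*Proof.* Let $j\ge1$. If a barrier is still present, then by (P2) so are its two neighbors from $S_{t_j}$. It is therefore a local minimum and is removed in the next round. Call the inner neighbors of the two barriers *walls*. A permanent cut, or a barrier at time $t_0$, is itself a wall.

After this round, a wall has value above $t_{j+1}$ whenever it is present, and it has $\tau>t_{j+1}$. When a cut is removed, its neighbors have larger values. So the first and last remaining cuts between the walls, inclusive, always have values above $t_{j+1}$.

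While a gap with $\tau\le t_{j+1}$ remains there, the cut of least value is neither the first nor the last. It is a local minimum, so each round removes at least one cut. ∎

At level $j$, divide the integers into *blocks* of length $b_j=M(1+\eta)^j$. We use levels up to $J^*$, where $t_{J^*}$ is a small constant multiple of $n/\log n$. Call a block *good* if, for all multipliers satisfying (1), it has a $t_{j+1}$-forced gap and contains a barrier at time $t_j$ in every extension. This depends only on the $\xi_k$ in the block. Blocks not contained in $[1,n-1]$ also count as good.

For any fixed $\varepsilon>0$, a large $M$ makes each block good with probability at least $1-\varepsilon$. At level $0$, one large spacing suffices. At level $j\ge1$, take $\nu$ consecutive intervals from Lemma 9 at time $63\Gamma t_j$. With probability at least $1/2$, all of them satisfy that lemma and their union has discrepancy at most $t_j^{0.6}$. Each then has a $63t_j$-forced gap under any multipliers satisfying (1). After dividing by the first multiplier, all multipliers on the union are $1+O(1/\log n)$, so Lemma 7 applies. A block contains as many disjoint such unions as we wish.

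For a gap $k$, let $Q_j(k)$ extend from the nearest good level-$j$ block strictly left of the block of $k$ to the nearest one strictly right of it. Let $\rho(k)$ be the round in which $k$ is removed. If $\tau(k)\le t_{j+1}$, Lemma 10 gives
$$\rho(k)\le1+|S_{t_j}\cap Q_j(k)|+\max\{\rho(k'):k'\in Q_j(k),\ \tau(k')\le t_j\},\tag{2}$$
where an empty maximum is zero.

Fix $k$ and $J\le J^*$. A *tower* is a sequence $Q_{J-1},\dots,Q_0$ in which $Q_j$ consists of $L_j$ consecutive level-$j$ blocks, $Q_{J-1}$ contains $k$, and each $Q_j$ meets $Q_{j-1}$. It is *valid* if each $Q_j$ has at most three good blocks. Its *length* and *weight* are
$$L=\sum_jL_j,\qquad W=\sum_j\xi(Q_j)/b_j .$$
By (2) and (P4), if $\tau(k)\le t_J$ then $\rho(k)=O(L+W)$ for some valid tower.

**Lemma 11.** *For $M$ large and $y\ge20J$, with probability at least $1-3e^{-y}$ every valid tower has $L\le y$ and $W\le10y$.*

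*Proof.* There are at most $2^L$ choices of the $L_j$ with sum $L$. Given these and $Q_j$, there are at most $3L_j+L_{j-1}+1$ positions for $Q_{j-1}$. So there are at most $e^{6L}$ towers of length $L$.

Blocks at different levels are dependent, so we select disjoint ones. Call a block of $Q_j$ *free* if it misses the interval $Q_0\cup\dots\cup Q_{j-q}$. The number of blocks that are not free is at most
$$\sum_j\Big(2+\sum_{i\le j-q}L_ib_i/b_j\Big)\le2J+L/2,$$
for a constant $q$ depending only on $\eta$.

A valid tower with $L\ge20J$ thus has at least $L/4$ free blocks that are not good. At least $L/(4q)$ of these have levels in one residue class modulo $q$, and they are pairwise disjoint. A valid tower of length $L$ therefore exists with probability at most $e^{6L}2^L\varepsilon^{L/(4q)}$. For small $\varepsilon$ this is at most $e^{-L}$, and the sum over $L>y$ is at most $2e^{-y}$.

For a fixed tower, $W=\sum_i\omega_i\xi_i$ with $\sum_i\omega_i=L$ and $\omega_i\le\sum_j1/b_j\le1/2$. Hence $\mathbb Ee^W\le e^{2L}$. If $L\le y$, then $\Pr[W>10y]\le e^{-8y}$. There are at most $e^{7y}$ such towers. ∎

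### 4.5 Runtime and stability

*Proof of Theorem 1.* We may assume that $n$ is large. Apply Lemma 11 to every $k$, with $J=J^*$ and $y$ a large multiple of $\log n$. With probability at least $1-n^{-c}$, all gaps with $\tau\le t_{J^*}$ are removed within $O(\log n)$ rounds. By (P4), only $O(n/t_{J^*})=O(\log n)$ cuts remain. Each further round removes at least one. This proves part 1.

For part 2, take $y$ to be a small multiple of $r$ and $J=\min(J^*,\lfloor y/20\rfloor)$. The claim is trivial if $J=0$. Otherwise Lemma 11 and (P4) give
$$\mathbb EX_r\le3ne^{-y}+O(n/t_J)+O(1)\le C(ne^{-r/C}+\log n).$$
A value is computed in constant time from cluster sizes, centroids and endpoints, so round $r+1$ costs $O(X_r)$. Summing over $O(\log n)$ rounds gives $O(n)$. By part 1 with $c=2$, the remaining rounds contribute $O(1)$ in expectation.

For part 3, suppose the change affects only gaps $k$ and $k+1$. The good blocks at the two ends of $Q_j(k)\cup Q_j(k+1)$ are untouched, and their forced gaps survive to time $t_{j+1}$ in both inputs. By (P3), merges made during $(t_j,t_{j+1}]$ outside this set are unchanged. The number of clusters lost is therefore at most
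$$|S_{t_{J^*}}|+\sum_{j<J^*}\big|S_{t_j}\cap(Q_j(k)\cup Q_j(k+1))\big| .$$
The sequences $(Q_j(k))_j$ and $(Q_j(k+1))_j$ are valid towers, so on the event used for part 1 this is $O(\log n)$. The number of clusters gained differs by $O(1)$. ∎

## 5 Conclusion

On random one-dimensional data, RAC attains the optimal order of rounds and linear work for complete, average and Ward's linkage. The reason is that exact HAC is local at every scale.

Our constants are large, and we do not treat Ward's linkage with all-pairs neighbor lists. The main open problem is dimension two and higher, which includes the data in the experiments of Sumengen et al. There, influence can travel around a shield.

# Supplementary material

Both deferred proofs use the following estimate. A gap is *$(t,r)$-possible* if it belongs to $S_t$ in some extension of its neighborhood of radius $r$. These events are independent for gaps more than $2r$ apart.

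**Lemma 12.** *Let $\beta\ge1$. If $R(s)=O(s^\beta)$, then a gap is $(t,r)$-possible with probability $O(1/t+r^{-1/\beta})$.*

*Proof.* Take three consecutive intervals of length $r/2$. Let $\sigma\in[1,t]$ be the largest power of two at which both outer intervals have forced gaps, or $\sigma=1$ if there is none. In the first case, every possible gap of the middle interval $I$ lies in the set $S_\sigma\cap I$, which is common to all extensions. In both cases (P4) bounds the number of possible gaps in $I$ by $2+4(|I|+\xi(I))/\sigma$.

The variable $\sigma$ is independent of $\xi(I)$. For powers of two $s\le t$ we have $\Pr[\sigma<s]\le20e^{-\Omega(r/s^\beta)}$. Hence $\mathbb E[1/\sigma]=O(1/t+r^{-1/\beta})$. Take expectations and divide by $|I|$. ∎

## Proof of Lemma 5

Constants here may depend on $K$. We may assume that $H$ has discrepancy at most $t^{0.6}$. By reflection, it suffices to exclude double runs with $F$ increasing and $G$ decreasing.

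The elements of $F$ bound *fine cells* of sizes $a_i$, and those of $G$ bound *coarse cells* of sizes $A_j$. On these sizes $V=f+O(t^{0.6})$, and $f$ is symmetric with partial derivatives bounded below by a positive constant. Hence
$$a_{i+2}-a_i\ge-O(t^{0.6}),\qquad A_{j+2}-A_j\le O(t^{0.6}).\tag{3}$$
Each family of differences has $O(t^{0.01})$ terms and telescopes to at most $2\Lambda t$ in absolute value. So the absolute values of all these differences sum to at most $5\Lambda t$.

Fix a small $\delta\le\kappa^2/(4\Lambda)$, and divide $H$ into windows of length at least $10\Lambda t$. A window is *calm* if the differences between cells inside it have absolute sum at most $\delta t$. All but $5\Lambda/\delta$ windows are calm.

In a calm window the fine sizes alternate between two values, up to errors of $\delta t$. Without these errors, unions of different numbers of consecutive fine cells would differ in size by at least $\kappa t$. A coarse cell contains at most $\Lambda/\kappa$ fine cells. By the choice of $\delta$, coarse cells $j$ and $j+2$ therefore contain equally many fine cells.

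So any two consecutive coarse cells together contain the same number $p$ of fine cells. Among five consecutive coarse cells, the fifth is the first shifted by $2p$ fine cells. Telescoping gives
$$A_5-A_1=\sum_ic_i\,(a_{i+2}-a_i),\qquad0\le c_i\le\Lambda/\kappa.\tag{4}$$
The sum involves only fine cells inside the five coarse cells. The difference involving the last fine cell has coefficient $1$.

**Case 1: average and Ward's linkage.** Use windows of length $10\Lambda t$. Index a window from $0$, and put $y_k=\sum_{0\le i<k}(\xi_i-1)$. Call the window *marked* if, throughout it,
$$\big|y_k+\sqrt t\,e^{\lambda k/t}\big|\le2\sqrt t .$$
By Donsker's theorem and the full support of Wiener measure, this has probability bounded below for each fixed $\lambda$. So for large $\ell$, more than $5\Lambda/\delta$ windows are marked with probability at least $1-\varepsilon/4$. It remains to show that, for suitable $\delta$ and $\lambda$, a marked window cannot be calm.

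Suppose it is both. Then $p>2$, since otherwise the two runs coincide there. We can thus choose five consecutive coarse cells so that the fifth contains at least two fine cells. Let $w$ be its right end, and put $E=t^{3/2}e^{\lambda w/t}/\lambda$. Below, $o(\cdot)$ denotes a multiple that is arbitrarily small when $\delta$ is small, $\lambda$ is large, and then $t$ is large.

The mean $\bar y$ of $y$ over a cell of size $b$ ending at $w$ is $-E/b+o(E/t)$. Every earlier cell ends at least $\kappa t$ before $w$, so its mean is $o(E/t)$.

For adjacent cells of sizes $a$ and $b$, write
$$\mu=\frac{2D}{a+b}=1+\frac{2(\bar y_{\rm right}-\bar y_{\rm left})}{a+b}.$$
Then $\log\mu=-2E/(b(a+b))+o(E/t^2)$ if the pair ends at $w$. For earlier pairs, $\log\mu=o(E/t^2)$.

Values are ordered as the products $\varphi(a,b)\,\mu$, where $\varphi=a+b$ for average linkage and $\varphi=\sqrt{ab(a+b)}$ for Ward's. Define
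$$\psi(a,b)=\frac{2}{b(a+b)\,\partial_b\log\varphi(a,b)}=\begin{cases}2/b&\text{(average)},\\ 4/(a+2b)&\text{(Ward)}.\end{cases}$$
Now let $a,b$ be the last two fine sizes. Apply the mean value theorem to $\log\varphi$ in each comparison of consecutive values.

Since $F$ increases, the last difference in (4) is at least $E\psi(a,b)-o(E/t)$, and every other one is at least $-o(E/t)$. Since $G$ decreases,
$$A_5-A_3\le E\psi(A_4,A_5)+o(E/t),\qquad A_3-A_1\le o(E/t).$$
Thus (4) gives $\psi(a,b)\le\psi(A_4,A_5)+o(1/t)$. But $A_5\ge a+b$, so $\psi(a,b)-\psi(A_4,A_5)=\Omega(1/t)$. This is a contradiction.

**Case 2: complete linkage, $|H|=t^{1.01}$.** Divide $H$ into $\lfloor5\Lambda/\delta\rfloor+1$ equal windows, and take a calm one. With probability $1-o(1)$, every spacing in $H$ is at most $g=2\log t$.

The diameter of four consecutive coarse cells is the sum of two coarse values and one spacing. It is also the sum of $p$ fine values and $p-1$ spacings. Compare the first four coarse cells of the window with the last four. Let $V_-$ be the largest of the $p$ fine values in the first group, and $V_+$ the smallest in the last group. Since $G$ decreases, $pV_+\le pV_-+pg$.

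So $F$ has $m+1=\Omega(t^{0.01})$ consecutive values that increase within a range of width $g$. We bound the expected number of sequences of gaps $v_0<v_1<\cdots$ with this property.

There are at most $|H|^3$ choices of the first triple. Each later value is $x_{v_{i+1}}-x_{v_{i-1}+1}$. Given the points up to $x_{v_i}$, the later points form a unit-rate Poisson process. The expected number of choices of $v_{i+1}$ that put this value in a given set is therefore at most the measure of that set. Integrating over increasing values gives the bound $|H|^3g^m/m!=o(1)$.

**Case 3: complete linkage, $|H|=\ell t$.** For large $\ell$, some calm window of length $10\Lambda t$ is not at an end of $H$. There, (3) and (4) give $|A_3-A_1|=O(t^{0.6})$.

This leaves $O(t^{3.6})$ choices for the four gaps that bound the first three coarse cells. They are at least $\kappa t$ apart, and each is $(t,\kappa t/3)$-possible. By Lemma 12 with $\beta=1.01$, the total probability is $O(t^{3.6-3.96})=o(1)$. ∎

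## Proof of Lemma 8

Group the quadruples $u<v<w<z$ by the power of two $m$ with $m\le z-u<2m$. Call a quadruple *typical* if $m$ exceeds a large constant and the gaps within $1000m$ of $v$ have discrepancy at most $m^{0.6}$.

Let $\Delta$ be $V(u,v,w)$ for complete linkage and $D(u,v,w)$ otherwise. It is linear in the spacings. Let $\Delta^*$ be the value of $\Delta$ that would make $V(u,v,w)=V(v,w,z)$.

**Typical quadruples.** Suppose the four gaps are consecutive cuts of $S_s$. Then $s<V(u,v,w)\le3m$. Lemma 3(a), applied at time $m/100$, shows that $s>m/100$. By Lemma 3(b), all three clusters have size at least $4r$, where $r=\kappa m/400$. Each of the four gaps is $(m/100,r)$-possible. By Theorem 2 and Lemma 12, this has probability $O(m^{-4})$.

Fix $v,w,z$, and let $a=v-u$ vary. Condition on the spacings within $r$ of $u$ and on those from $v-r$ to $z+r$. These determine the four events above. Their joint law does not depend on $a$, so we use the same conditioned values for every $a$. We need only consider values for which both pieces have discrepancy at most $m^{0.6}$.

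A near tie requires $|\Delta-\Delta^*|=O(m^2/n)$. The target $\Delta^*$ is constant or decreasing in $a$. The conditional mean of $\Delta$ is $a+\text{const}$ for complete linkage. Otherwise it is $a/2+\text{const}+\zeta/a$, where $\zeta=O(m^{1.6})$ does not depend on $a$. So the mean minus the target grows by at least $1/4$ when $a$ grows by one.

The unconditioned part of $\Delta$ is a sum of $\Theta(m)$ exponential variables with weights $\Theta(1)$. It is log-concave with variance $\Theta(m)$. By the standard bound for log-concave densities, its density at distance $x$ from the mean is at most $O(m^{-1/2})\,e^{-\Omega(|x|/\sqrt m)}$. This bound sums to $O(1)$ over any set of points spaced at least $1/4$ apart.

The conditional probabilities of a near tie therefore sum over $a$ to $O(m^2/n)$. There are $O(Lm^2)$ choices of $(v,w,z)$. Each $m$ thus contributes
$$O(Lm^2)\cdot O(m^{-4})\cdot O(m^2/n)=O(L/n),$$
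and there are $O(\log L)$ values of $m$.

**Other quadruples.** Fix a quadruple and condition on all spacings except $\xi_v$. This spacing has coefficient $1$ in $\Delta$ and does not affect $\Delta^*$. Let $Y$ be the sum of the other spacings between $u$ and $z$, so that $\Delta^*=O(mY)$.

Since $\xi(I)\le2L=O(n)$, a near tie requires $\xi_v\le\Delta=O(mY)$. It then confines $\xi_v$ to an interval of length $O(m^2Y^2/n)$. For bounded $m$, this has probability $O(1/n)$.

For large $m$, an atypical quadruple satisfies one of two conditions:

- $\xi_v>m^{0.6}/2$. The density of $\xi_v$ there is at most $e^{-m^{0.6}/2}$.
- The discrepancy exceeds $m^{0.6}/2$ with $\xi_v$ replaced by $1$. By Chernoff's bound, this has probability $m^{O(1)}e^{-\Omega(m^{0.2})}$.

By Cauchy–Schwarz, each such quadruple contributes $m^{O(1)}e^{-\Omega(m^{0.2})}/n$. There are $O(Lm^3)$ quadruples for each $m$, so these contributions sum to $O(L/n)$. ∎
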